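# Projection-free Online Learning in Linear Memory: $T^{o(1)}$ Regret for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Frank-Wolfe makes one linear optimization call per round and stores a constant number of vectors. Garber and Kretzu showed that its regret on strongly convex losses is $O(T^{2/3})$, and asked whether smoothness permits a faster rate. We show that, at a polynomial price in the dimension $n$, the exponent can be made arbitrarily small with the same resources and without smoothness. On an arbitrary convex body, our algorithm uses at most one linear optimization call and $\tilde O(n)$ time per round, stores $O(n\log(nT))$ bits, and has regret $2^{O(\sqrt{\log n\,\log(nT)})}$. This is at most $n^{O(1/\gamma)}T^{\gamma}$ for every $\gamma\in(0,1]$. Earlier routes to such a rate need quadratic memory or lose a factor exponential in $n$. Our main tool is a preconditioner that is recomputed on demand from a short record of oracle queries. It also minimizes a Lipschitz convex function to accuracy $\epsilon$ with $O(n\log(n/\epsilon))$ bits and $n^{O(1/\gamma)}\epsilon^{-\gamma}$ first-order queries. Hence gradient descent is not query-optimal for its memory.

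## 1 INTRODUCTION

For many feasible sets in machine learning, optimizing a linear function is much cheaper than computing a projection. Frank-Wolfe methods exploit this by accessing the set only through a linear optimization oracle. They also keep only a few vectors, so they remain usable when an $n\times n$ matrix would not fit in memory.

In online learning these savings have come with larger regret. The Online Frank-Wolfe method (OFW) of Hazan and Kale [14] has regret $O(T^{3/4})$ on convex losses. This was recently shown to be optimal when the dimension may grow with $T$ [20, 22]; see also [1]. Hazan and Minasyan [15] obtained $T^{2/3}$ for smooth losses, with a factor polynomial in $n$. For strongly convex losses, Garber and Kretzu [11] and Wan and Zhang [21] obtained $O(T^{2/3})$. Here the gap is especially wide, since projections give $O(\log T)$ [13]. Better rates are known for polytopes [10] and strongly convex sets [21]. For general sets, Garber and Kretzu asked whether adding smoothness improves on $T^{2/3}$.

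Once polynomial factors in $n$ are allowed, the real constraint is memory. A cutting-plane method computes an accurate projection from $\mathrm{poly}(n,\log T)$ oracle calls [12], and this work can be spread over a block of rounds. The resulting regret is $\mathrm{poly}(n,\log T)$, but the learner stores about $n^2$ numbers. Recursive cutting planes [5] reach linear memory with a number of calls exponential in $n$. This leaves the question of whether a learner with the memory of OFW must pay a fixed power of $T$. We prove that it need not.

**Table 1.** Strongly convex losses and one oracle call per round. Constants of the set and the losses are omitted. Starred rows result from using the cited offline method to compute the projections in Algorithm 1.

| REFERENCE | FEASIBLE SET | MEMORY | REGRET |
|---|---|---|---|
| [11, 21] | any | $\tilde O(n)$ | $T^{2/3}$ |
| [21] | strongly convex | $\tilde O(n)$ | $\sqrt T$ |
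| [10] | polytope | a list of vertices | $n\log T$ |
| [12]* | any | $\tilde O(n^2)$ | $\mathrm{poly}(n,\log T)$ |
| [5]* | any | $\tilde O(n)$ | $(\log T)^{O(n)}$ |
| This work (Thm. 1) | any | $O(n\log(nT))$ | $n^{O(1/\gamma)}T^\gamma$ for all $\gamma\in(0,1]$ |

Our method also bears on the problem of Woodworth and Srebro [23], which asks for the query complexity of convex optimization with limited memory. Subquadratic memory is known to force a superlinear number of queries [19, 6]. For feasibility problems with a separation oracle, Blanchard [4] showed that near-linear memory forces about $\epsilon^{-2}$ queries, the rate of gradient descent, for $\epsilon$ down to $e^{-n^{o(1)}}$. Theorem 3 shows that the corresponding statement is false for minimization with a fixed first-order oracle. With $O(n\log(1/\epsilon))$ bits it beats gradient descent as soon as $\epsilon\le n^{-C}$, for an absolute constant $C$. To our knowledge this was previously known only for $\epsilon\le n^{-\Omega(n)}$ [5].

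The technical idea is to let the oracle stand in for storage. A preconditioner can be built from $n$ well-spread oracle answers, and an answer can be recovered by repeating its query. In general, though, the $n$ queries take as much space as the answers. We show that a random walk finds a single point whose small pseudorandom perturbations already produce well-spread answers. That point, a seed and $n$ short labels describe a change of basis that reduces a condition number $\kappa$ to $\mathrm{poly}(n)\sqrt\kappa$. Finding this record costs $\kappa^{O(1)}$ queries, but reading it costs only $n^{O(1)}$. When such changes of basis are composed, only the reading costs multiply.

Several ingredients are borrowed. We use barycentric spanners [2], pairwise independent sampling [7], and the computation of determinants from traces [8]; see [17] for linear algebra in linear space. Walking nearly orthogonally to the visible constraints resembles the walk of Lovett and Meka [18]. Our outer loop follows the rescaled perceptron [9] and projective renormalization [3]. The new ingredients are the short record (Lemma 3) and its recursive use (Lemma 5).

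## 2 PRELIMINARIES

### 2.1 Online Convex Optimization

Let $n\ge2$ and let $\mathcal B$ be the Euclidean unit ball in $\mathbb R^n$. The feasible set $\mathcal K$ is convex and compact. For the online problem we assume, as in [11], that $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.

In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal K$ and then receives a subgradient $\nabla_t$ of the loss $f_t$ at $x_t$. The losses may be chosen adaptively. They are $\alpha$-strongly convex, and $\|\nabla_t\|\le G$. The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The parameters $r,R,G,\alpha$ and $T\ge2$ are known.

### 2.2 Model of Computation and Notation

A *step* is a bit operation, a coin toss or an oracle call. *Memory* counts every bit the algorithm holds, including scratch space and any random bits it reuses. A *$b$-bit number* is a multiple of $2^{-b}$ of magnitude at most $2^b$.

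An *oracle of precision $b$* for $\mathcal K\subseteq\mathcal B$ is a fixed map with the following property. Given $\theta$, it returns a vector within distance $2^{-b}$ of some $v(\theta)\in\mathcal K$ satisfying
$$\theta^\top v(\theta)\ge\max_{v\in\mathcal K}\theta^\top v-2^{-b}\|\theta\|.$$
In particular, a repeated query receives the same answer. An exact oracle with any fixed tie-breaking rule qualifies after its output is truncated. In each statement below that involves a parameter $L$, precision $CL$ suffices for a large absolute constant $C$.

Logarithms are to base two, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the Euclidean projection onto $\mathcal K$. A norm $N$ is *$\kappa$-round* if
$$\|z\|_\infty/\kappa\le N(z)\le\|z\|_\infty\quad\text{for all }z.$$
A vector $g$ is an *$\eta$-support* of $N$ at $z$ if
$$|g^\top w|\le N(w)\ \text{ for all }w,\qquad g^\top z\ge(1-\eta)N(z).$$
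If $S$ is invertible and $g$ is an $\eta$-support of $N$ at $Sz$, then $S^\top g$ is an $\eta$-support of $N\circ S$ at $z$.

We use John's theorem: every norm $N$ on $\mathbb R^n$ admits an inner-product norm $|\cdot|_N$ with $N\le|\cdot|_N\le\sqrt n\,N$.

### 2.3 Matrices That Are Not Stored

In the next two lemmas $b\ge\log n$, and vectors are produced on request by a subroutine. The proofs are in the appendix.

**Lemma 1.** Let $M$ be an $n\times n$ integer matrix with entries of magnitude at most $2^b$. Its determinant, or any cofactor, can be computed exactly with $O(nb)$ bits, $\mathrm{poly}(n,b)$ steps and $n^{O(1)}$ row requests. The bound on requests does not depend on $b$.

**Lemma 2** (after [2]). Let $\mathcal F$ be a family of integer vectors that contains $e_1,\dots,e_n$, has entries of magnitude at most $2^b$, and is indexed by labels of $O(b)$ bits. With $O(nb)$ bits and $|\mathcal F|\,\mathrm{poly}(n,b)$ steps and requests, one can find the labels of $n$ members that form the rows of an invertible matrix $M$ such that
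$$|w^\top z|\le2\quad\text{for every }w\in\mathcal F\text{ and every column }z\text{ of }M^{-1}.$$

## 3 FULL-INFORMATION SETTING

Algorithm 1 follows the leader of the quadratic surrogate losses used in [11], with a delay of at most two blocks. That leader is the projection of
$$y_t=\frac1t\sum_{i=1}^t\Big(x_i-\frac{\nabla_i}{\alpha}\Big).$$
The projection is computed in the background by the routine of Theorem 2 below.

> **Algorithm 1: Delayed leader in linear memory**
>
> Data: a block length $K$ and $\delta=r/T$. Set $\bar x_1=\bar x_2=0$.
>
> For each block $m=1,2,\dots$:
> 1. Play $\bar x_m$ in all $K$ rounds. Maintain a running sum that determines $y_t$ to within $\delta/4$.
> 2. If $m\ge2$, project the stored value of $y_{(m-1)K}$ to accuracy $\delta/4$, executing one step of the routine per round.
> 3. If $m\ge2$ and the routine returned $p$, let $\bar x_{m+1}$ be $(1-1/T)p$ rounded with error at most $\delta/2$. If it did not finish, let $\bar x_{m+1}=\bar x_m$.

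**Theorem 1.** Let $\rho=R+G/\alpha$ and $L=\log(nT\rho/r)$. For a suitable $K$, Algorithm 1 always plays in $\mathcal K$ and stores $O(nL)$ bits. Each round uses at most one oracle call and $n\,\mathrm{poly}(L)$ other steps. Both in expectation and with probability at least $1-1/T$,
$$\mathcal R_T\le G\rho\cdot2^{O(\sqrt{L\log n})}.$$
In particular, the bound is at most $G\rho\,n^{O(1/\gamma)}(T\rho/r)^\gamma$ for every $\gamma\in(0,1]$.

### 3.1 Proof of Theorem 1

The proof rests on the following result, which is proved in Section 4.

**Theorem 2.** Let $\mathcal K\subseteq\mathcal B$ be nonempty, convex and compact, let $\epsilon\in(0,1/2]$, and put $L=\log(n/\epsilon)$. Given $y\in\mathcal B$ with $O(L)$-bit coordinates, a randomized algorithm returns $p$ with $\|p-\Pi(y)\|\le\epsilon$. It never errs, stores $O(nL)$ bits, and takes $2^{O(\sqrt{L\log n})}$ steps in expectation.

*Proof of Theorem 1.* Rescale space so that $\rho=1/2$. This changes neither $G\rho$ nor $\rho/r$. Let the integer $Q=2^{O(\sqrt{L\log n})}$ bound the expected length of one projection. Restart the routine whenever it has run for $2Q$ steps, and take $K=2Q\lceil2\log T\rceil$. By Markov's inequality, each block fails to finish with conditional probability at most $T^{-2}$. So with probability at least $1-1/T$ no block fails. The bounds on memory and work per round follow from Theorem 2.

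Suppose the projection of $y_s$ finishes. Since $\Pi$ is 1-Lipschitz, the resulting point is within $\delta=r/T$ of $(1-1/T)\Pi(y_s)$. It therefore lies in $(1-1/T)\mathcal K+(r/T)\mathcal B\subseteq\mathcal K$, and it is within $2R/T$ of $\Pi(y_s)$.

Put $\ell_t(x)=\nabla_t^\top x+\frac\alpha2\|x-x_t\|^2$. The minimizer of $\sum_{i\le t}\ell_i$ over $\mathcal K$ is $\Pi(y_t)$. The be-the-leader inequality [16] states that $\sum_t\ell_t(\Pi(y_t))\le\sum_t\ell_t(x)$ for all $x\in\mathcal K$. Strong convexity gives $f_t(x_t)-f_t(x)\le\ell_t(x_t)-\ell_t(x)$. Hence
$$\mathcal R_T\le\sum_t\big(\ell_t(x_t)-\ell_t(\Pi(y_t))\big)\le G\sum_t\|x_t-\Pi(y_t)\|.$$

Assume that no block fails. For $t>2K$, the point $x_t$ comes from some $y_s$ with $0<t-s\le2K$. The vectors averaged in $y_t$ have norm at most $\rho$, so $\|y_t-y_s\|\le4\rho K/t$. Thus
$$\mathcal R_T\le4GRK+4G\rho K\ln T+2GR.$$
In all cases $\mathcal R_T\le2GRT$, so failures add at most $2GR$ to the expectation. The last claim follows from $C\sqrt{L\log n}\le\gamma L+C^2\log n/(4\gamma)$. ∎

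## 4 PROJECTIONS IN LINEAR MEMORY

We first show how one short record improves a norm. We then compose records into a preconditioner, use it to separate a point from $\mathcal K$, and deduce Theorem 2.

### 4.1 Improving a Norm with a Short Record

Let $\kappa\ge16n^2$ be a power of four and let $N$ be $\kappa$-round. For each $z\in\mathbb Z^n$ with $\|z\|_\infty\le\kappa^8$, let $g(z)$ be a $\kappa^{-2}$-support of $N$ at $z$. We assume access to a fixed integer-valued map $h$ with
$$\|h(z)-\kappa g(z)\|_\infty\le1.\tag{1}$$

Fix a prime $q\in[\kappa^6,2\kappa^6]$ and set
$$\sigma=\Big\lfloor\frac q{8n}\Big\rfloor,\qquad\tau=\frac{16n^2\sigma}{\sqrt\kappa},\qquad U=\{\xi\in\mathbb Z^n:\|\xi\|_\infty<q/2\}.$$
Let $\mu$ be the power of two in $[3n\tau,6n\tau)$. Note that $q\le16n\sigma$ and $\sigma\ge\kappa^5$.

> **Algorithm 2: Search for a record**
>
> Set $x=0$ and repeat $\kappa$ times:
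> 1. Draw fresh uniform $s,s'\in(\mathbb Z/q\mathbb Z)^n$. For $0\le j<q$, let $\xi_j\in U$ be congruent to $s+js'$.
> 2. Apply Lemma 2 to $\{e_i\}_{i\le n}\cup\{h(x+\xi_j)\}_{j<q}$ to obtain $M$. Let $z_i$ be the $i$-th column of $M^{-1}$. Let $d_i\in\mathbb Z^n$ be $\sigma z_i$ rounded toward zero.
> 3. If $h(d_i)^\top d_i\le2\kappa\tau$ for all $i$, return the *record* consisting of $x,s,s'$ and the labels of the rows of $M$. It describes the matrix $Z=[d_1,\dots,d_n]/\mu$.
> 4. Otherwise take the first violating $i$ and set $x\leftarrow x\pm d_i$ with a fresh uniform sign.
>
> If nothing was returned, start again.

The matrices $M$, $M^{-1}$ and $Z$ are never stored. Their entries are recomputed from the record by Lemma 1 and Cramer's rule.

**Lemma 3.** Algorithm 2 stores $O(n\log\kappa)$ bits and uses $\kappa^{O(1)}$ steps and evaluations of $h$ in expectation. Its output always satisfies the following.

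- **(a)** $Z$ is invertible and $N\circ Z$ is $192n^4\sqrt\kappa$-round.
- **(b)** The entries of $Z$ are $O(\log\kappa)$-bit numbers of magnitude at most $\kappa/n$.
- **(c)** Any entry of $Z$ can be computed from the record with $n^{O(1)}$ evaluations of $h$, $\mathrm{poly}(n,\log\kappa)$ other steps and $O(n\log\kappa)$ bits.

*Proof.* Since $N\le\|\cdot\|_\infty$, we have $\|g(z)\|_1\le1$ and $\|h(z)\|_\infty\le2\kappa$. Lemma 2 gives, for all $i$ and $j$,
$$\|z_i\|_\infty\le2,\qquad\|d_i\|_\infty\le2\sigma,\qquad|h(x+\xi_j)^\top z_i|\le2.\tag{2}$$
Throughout the walk, every point of $x+U$ therefore has sup norm at most $2\sigma\kappa+8n\sigma\le3\sigma\kappa\le\kappa^8$. By (1), the test in line 3 is accurate:
$$\big|h(d_i)^\top d_i/\kappa-N(d_i)\big|\le2n\sigma/\kappa+2\sigma/\kappa^2\le\tau.$$
So $N(d_i)\le3\tau$ if column $i$ passes, and $N(d_i)>\tau$ if it fails.

*The output.* Let $D=[d_1,\dots,d_n]$. All columns passed, so $N(Du)\le3n\tau\|u\|_\infty\le\mu\|u\|_\infty$ for every $u$.

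For the lower bound, (1) and roundness show that each row $m$ of $M$ satisfies
$$|m^\top w|\le\kappa N(w)+\|w\|_1\le(n+1)\kappa N(w)\quad\text{for all }w.$$
Taking $w=M^{-1}u$ gives $N(M^{-1}u)\ge\|u\|_\infty/((n+1)\kappa)$. The entries of $D-\sigma M^{-1}$ have magnitude at most one. Hence
$$N(Du)\ge\Big(\frac\sigma{(n+1)\kappa}-n\Big)\|u\|_\infty\ge\frac\sigma{2n\kappa}\|u\|_\infty.$$
Dividing by $\mu<96n^3\sigma/\sqrt\kappa$ proves (a). Part (b) follows from (2) and the choice of $\mu$. Part (c) follows from Lemma 1, because each row of $M$ costs at most one evaluation of $h$.

*Termination.* We show that one attempt succeeds with probability at least $1/2$. Define
$$U_0=\{\xi\in\mathbb Z^n:\|\xi\|_\infty<q/2-2\sigma\},\qquad F(x)=\frac1{|U_0|}\sum_{\xi\in U_0}N(x+\xi).$$
Then $|U_0|/|U|=(1-4\sigma/q)^n\ge1/2$. Also $F(0)\le8n\sigma$, and $F\ge N$ by Jensen's inequality.

Condition on the history before an iteration, which fixes $x$. Let $\Gamma$ be the average of $h(x+\xi)h(x+\xi)^\top$ over $\xi\in U$. Let $\hat\Gamma$ be the same average over $\xi_0,\dots,\xi_{q-1}$. These sample points are uniform and pairwise independent, so each entry of $\hat\Gamma$ is unbiased with variance at most $(2\kappa)^4/q$. Thus
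$$\mathbb E\|\hat\Gamma-\Gamma\|_F\le4n\kappa^2/\sqrt q\le4n/\kappa.$$
By (2), $z_i^\top\hat\Gamma z_i\le4$ and $\|z_i\|^2\le4n$. So $V:=\max_iz_i^\top\Gamma z_i$ is at most $4+4n\|\hat\Gamma-\Gamma\|_F$, and
$$\mathbb EV\le4+16n^2/\kappa\le5.\tag{3}$$

Suppose the iteration moves by $d=\pm d_i$. For $\xi\in U_0$, the point $w=x+d+\xi$ lies in $x+U$. The support property and (1) give
$$\begin{aligned}N(w)-N(w-d)&\le g(w)^\top d+\kappa^{-2}N(w)\\&\le\sigma|g(w)^\top z_i|+1+3\sigma/\kappa\\&\le\frac\sigma\kappa\big(|h(w)^\top z_i|+2n+4\big).\end{aligned}$$
The set $d+U_0$ is a subset of $U$ containing at least half of its points. Averaging over $\xi$ and applying Cauchy–Schwarz yields
$$F(x+d)-F(x)\le\frac\sigma\kappa\big(\sqrt{2V}+2n+4\big).$$
By (3), the right side has $L^2$ norm at most $6n\sigma/\kappa$.

Let $\Delta_1,\dots,\Delta_\kappa$ be the moves of the attempt, set to zero once a record is returned, and let $X=\sum_k\Delta_k$. Summing the last bound and using Minkowski's inequality gives
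$$\big(\mathbb E\,N(X)^2\big)^{1/2}\le8n\sigma+6n\sigma=14n\sigma.$$
On the other hand, the random signs make the $\Delta_k$ martingale differences. If the attempt fails, all of them satisfy $N(\Delta_k)>\tau$. With the norm from John's theorem,
$$\kappa\tau^2\Pr(\text{failure})\le\sum_k\mathbb E|\Delta_k|_N^2=\mathbb E|X|_N^2\le196\,n^3\sigma^2.$$
Since $\kappa\tau^2=256n^4\sigma^2$, the failure probability is below $1/2$. By Lemmas 1 and 2, an attempt costs $\kappa^{O(1)}$ and stores $O(n\log\kappa)$ bits. ∎

### 4.2 Composing Records

In this subsection and the next, $\mathcal K\subseteq\mathcal B$ is nonempty, convex and compact, $\epsilon\le1/2$ is a power of two, and $L=\log(n/\epsilon)$. Set
$$\lambda=2^{\lceil12\sqrt{L\log n}\rceil},\qquad\kappa=\lambda^4,\qquad H=\lceil3L/\log\lambda\rceil.$$
Because $L\ge\log n$, we have
$$\lambda\ge192n^4,\qquad H\log\kappa=O(L),\qquad(\kappa\,n^HL)^{O(1)}=2^{O(\sqrt{L\log n})}.\tag{4}$$

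Let $\mathcal P=\{\theta:\theta^\top v\le1\text{ for all }v\in\mathcal K\}$. Call $c$ *admissible* if its coordinates are $O(L)$-bit numbers and $1-c^\top v\ge4^{-L}$ for all $v\in\mathcal K$. For such $c$ define
$$\mathcal A=\Big\{\frac v{1-c^\top v}:v\in\mathcal K\Big\},\qquad\phi(\theta)=\max_{a\in\mathcal A}a^\top\theta,$$
$$N_c(\theta)=\max\{\phi(\theta),\ \phi(-\theta),\ \epsilon\|\theta\|_\infty\}.$$
We have $c+\theta\in\mathcal P$ exactly when $\phi(\theta)\le1$. So $N_c$ is the norm with unit ball
$$\mathcal E_c=\{\theta:c\pm\theta\in\mathcal P,\ \|\theta\|_\infty\le1/\epsilon\}.$$

Bisection turns the oracle for $\mathcal K$ into one for $\mathcal A$. The proof is in the appendix.

**Lemma 4.** Fix any constant $C$. For admissible $c$ and $O(L)$-bit $\theta$, a deterministic routine outputs, with error at most $2^{-CL}$, a point $a(\theta)\in\mathcal A$ satisfying
$$a(\theta)^\top\theta\ge\phi(\theta)-\epsilon\kappa^{-3}\|\theta\|_\infty.$$
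It uses $\mathrm{poly}(n,L)$ steps and $O(nL)$ bits.

**Lemma 5.** For admissible $c$, one can construct a description of an invertible matrix $S$ with $O(L)$-bit entries such that $N_c\circ S$ is $\kappa$-round. Given this description and $z$ with $O(\log\kappa)$-bit coordinates, one can compute $Sz$ exactly. One can also compute a vector of multiples of $\kappa^{-4}$ that is within $\kappa^{-3}$ of $S^\top a(Sz)$ in sup norm. Each of these tasks uses $O(nL)$ bits and $2^{O(\sqrt{L\log n})}$ expected steps.

*Proof.* For $0\le\ell\le H$ let
$$N_\ell(\theta)=\max\{\phi(\theta),\ \phi(-\theta),\ \epsilon\lambda^{H-\ell}\|\theta\|_\infty\}.$$
Then $N_H=N_c$ and $N_\ell/\lambda\le N_{\ell+1}\le N_\ell$. Since $\epsilon\lambda^H\ge n4^L$, the last term dominates when $\ell=0$. So $S_0=I/(\epsilon\lambda^H)$ gives $N_0\circ S_0=\|\cdot\|_\infty$.

Suppose $N_\ell\circ S_\ell$ is $\kappa$-round. Apply Algorithm 2 to this norm, using the map $h_\ell$ defined below. Keep the record of its output $Z_\ell$, and put $S_{\ell+1}=S_\ell Z_\ell$. By Lemma 3(a) and (4), $N_\ell\circ S_{\ell+1}$ is $\lambda^3$-round. Hence $N_{\ell+1}\circ S_{\ell+1}$ is $\kappa$-round, and the induction continues. We take $S=S_H$. Its entries are $O(L)$-bit numbers by Lemma 3(b) and (4).

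*Evaluation at level $\ell$.* Given $z$, perform three operations.

1. Compute $\theta=S_0Z_0\cdots Z_{\ell-1}z$ exactly, from right to left.
2. Among $a(\theta)$, $-a(-\theta)$ and the vectors $\pm\epsilon\lambda^{H-\ell}e_i$, select the vector $g$ with the largest inner product with $\theta$. Compute these products to within $\epsilon\kappa^{-3}\|\theta\|_\infty$ and break ties by a fixed rule.
3. Compute $S_\ell^\top g$ by applying $S_0,Z_0^\top,\dots,Z_{\ell-1}^\top$ in turn. For each $j=0,\dots,\ell$, truncate the approximation of $S_j^\top g$ to multiples of $\kappa^{-2(\ell-j)-4}$.

The selection loses at most $3\epsilon\kappa^{-3}\|\theta\|_\infty\le\kappa^{-2}N_\ell(\theta)$. Thus $S_\ell^\top g$ is a $\kappa^{-2}$-support of $N_\ell\circ S_\ell$ at $z$.

Each factor $Z_j^\top$ enlarges sup-norm errors by at most $\kappa$, so the truncations contribute at most $2\kappa^{-4}$ in total. With $C$ large in Lemma 4, the whole error is at most $\kappa^{-3}$. Multiplying the result by $\kappa$ and rounding to the nearest integers defines $h_\ell(z)$, which satisfies (1). Once the lower records are fixed, $h_\ell$ is a fixed map, as Lemma 3 requires. The two computations promised in the statement are the case $\ell=H$, with $g=a(\theta)$.

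*Time.* Every entry of $Z_j$ is recomputed when needed, using $n^{O(1)}$ evaluations at level $j$. If $t_\ell$ is the cost of one evaluation at level $\ell$, then
$$t_\ell\le\mathrm{poly}(n,L)+n^{O(1)}\sum_{j<\ell}t_j.$$
Therefore $t_\ell\le\mathrm{poly}(n,L)\,n^{O(\ell)}$. Each record is searched for only once, so the construction takes $\kappa^{O(1)}\sum_{\ell<H}t_\ell$ expected steps. Now apply (4).

*Memory.* The records occupy $O(nH\log\kappa)=O(nL)$ bits. Consider an evaluation at level $\ell$ that is waiting for one at level $j<\ell$. It is in the middle of multiplying by $Z_j$ or by $Z_j^\top$.

In the first case, its vectors have $O((\ell-j)\log\kappa)$-bit coordinates by Lemma 3(b). In the second case the same holds because of the truncation and the bound $\|S_j^\top g\|_1\le1$. That bound follows from
$$|g^\top S_jw|\le N_\ell(S_jw)\le N_j(S_jw)\le\|w\|_\infty.$$
The pending determinant computation holds another $O(n\log\kappa)$ bits.

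So the waiting evaluation holds $O(n(\ell-j)\log\kappa)$ bits. These amounts telescope along the call stack to $O(nH\log\kappa)$. The routine of Lemma 4 makes no recursive calls, so only one copy of its workspace is in use at a time. ∎

### 4.3 Separation

The next algorithm either certifies that $0\in\mathcal K$ or finds a long vector in $\mathcal P$. Let $\nu$ be the power of two in $[n,2n)$.

> **Algorithm 3: Separation**
>
> Set $c=0$ and repeat:
> 1. Discard all records and construct $S$ for $N_c$ by Lemma 5.
> 2. For each target $p\in\{\pm\kappa^{-2}e_i\}$, set $z=0$ and do the following $4\kappa^6$ times. Compute the approximation $b$ of $S^\top a(Sz)$ from Lemma 5. If $(b-p)^\top z<0$, go to line 4. Otherwise set $z\leftarrow z+p-b$.
> 3. Return "$0\in\mathcal K$".
> 4. Let $u=Sz/\omega$, where $\omega$ is the power of two in $[2\kappa^{-2}\|z\|_\infty,\,4\kappa^{-2}\|z\|_\infty)$. If $\|c+u\|\ge1/\epsilon$, return $\theta=c+u$. Otherwise set $c\leftarrow c+u/\nu$.

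**Lemma 6.** Algorithm 3 either correctly reports that $0\in\mathcal K$, or returns $\theta\ne0$ with $\theta^\top v\le\epsilon\|\theta\|$ for all $v\in\mathcal K$. It uses $O(nL)$ bits and $2^{O(\sqrt{L\log n})}$ expected steps.

*Proof.* Suppose inductively that $c$ is admissible and $\|c\|<1/\epsilon$.

*Case 1: line 3 is reached.* All points of $S^\top\mathcal A$ have $\ell_1$ norm at most one, so $\|b-p\|\le2$. Each update therefore increases $\|z\|^2$ by at most $4$. After $4\kappa^6$ updates, the average of the vectors $b$ is within $\kappa^{-3}$ of $p$. Thus every target is within $2\kappa^{-3}$ of $\mathrm{conv}(S^\top\mathcal A)$ in sup norm. For every $w\ne0$,
$$\max_{a\in\mathcal A}w^\top S^\top a\ge\kappa^{-2}\|w\|_\infty-2\kappa^{-3}\|w\|_1>0.$$
Since $S$ is invertible, this gives $0\in\mathrm{conv}\,\mathcal A$. So a positive combination of points of $\mathcal K$ vanishes, and $0\in\mathcal K$.

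*Case 2: line 4 is reached.* Here $z\ne0$ and $b^\top z<\kappa^{-2}\|z\|_\infty$. Also $\epsilon\|Sz\|_\infty\le N_c(Sz)\le\|z\|_\infty$. Lemmas 4 and 5 give
$$\phi(Sz)\le(\kappa^{-2}+n\kappa^{-3}+\kappa^{-3})\|z\|_\infty\le\omega.$$
Together with roundness, this shows that
$$c+u\in\mathcal P,\qquad N_c(u)\ge\kappa/4.\tag{5}$$
If $\theta=c+u$ is returned, then $\theta^\top v\le1\le\epsilon\|\theta\|$ on $\mathcal K$, as required.

Otherwise $\|u\|<2/\epsilon$, and the new center $c'=c+u/\nu$ has norm below $1/\epsilon$. By (5) and convexity of $\mathcal P$, the body $\mathcal E_{c'}$ contains both $(1-1/\nu)\mathcal E_c$ and $\pm u/\nu$.

Let $A$ be the $(n-1)$-volume of the projection of $\mathcal E_c$ onto $u^\perp$. The longest chord of $\mathcal E_c$ parallel to $u$ is the central one, so
$$\mathrm{vol}\,\mathcal E_c\le\frac{2\|u\|}{N_c(u)}A.$$
The length of the chords of $\mathcal E_{c'}$ parallel to $u$ is a concave function on its projection, and it is at least $2\|u\|/\nu$ at the origin. Comparison with a cone gives
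$$\mathrm{vol}\,\mathcal E_{c'}\ge\frac{2\|u\|}{n\nu}\Big(1-\frac1\nu\Big)^{n-1}A\ge\frac{\kappa}{8en^2}\,\mathrm{vol}\,\mathcal E_c\ge2\,\mathrm{vol}\,\mathcal E_c.$$

We have $[-1/n,1/n]^n\subseteq\mathcal E_0$, and always $\mathcal E_{c'}\subseteq[-1/\epsilon,1/\epsilon]^n$. So the center moves at most $nL$ times. By (5), each move multiplies every slack $1-c^\top v$ by at least $1-1/n$. The slacks thus stay at least $(1-1/n)^{nL}\ge4^{-L}$. Each increment $u/\nu$ has $O(L)$-bit coordinates, with a constant that does not depend on $c$. Hence $c'$ is admissible, which completes the induction.

The resource bounds follow from Lemma 5 and (4). ∎

### 4.4 Proof of Theorem 2

We may assume that $\epsilon$ is a power of two. Put $\epsilon'=\epsilon^2/128$. For $t\in[0,2]$, the set
$$\mathcal K_t=\tfrac14(\mathcal K-y+t\mathcal B)$$
lies in $\mathcal B$. It has the oracle $\theta\mapsto\frac14(v(\theta)-y+t\theta/\|\theta\|)$, where the last term is omitted at $\theta=0$. Lemma 6 with accuracy $\epsilon'$ either certifies $\mathrm{dist}(y,\mathcal K)\le t$, or yields a unit vector $w$ with
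$$w^\top(y-x)\ge t-4\epsilon'\quad\text{for all }x\in\mathcal K.\tag{6}$$

Bisect $[0,2]$, lowering the upper end $t_+$ in the first case and raising the lower end $t_-$ in the second. Stop when $t_+-t_-\le\epsilon'$. This takes $O(L)$ calls, and $\|y-\Pi(y)\|\le t_+$ throughout.

If $t_-=0$, return $y$. Otherwise let $w$ be the vector found at $t_-$. By (6), $w^\top(y-\Pi(y))\ge t_+-5\epsilon'$. Therefore
$$\|y-t_+w-\Pi(y)\|^2\le2t_+^2-2t_+(t_+-5\epsilon')\le20\epsilon'\le\epsilon^2/4.$$
Return $y-t_+w$, rounded with error at most $\epsilon/2$. ∎

## 5 OFFLINE SETTING

Let $f:\mathcal B\to\mathbb R$ be convex and 1-Lipschitz, normalized so that $f(0)=0$. A first-order oracle is a fixed map that sends $x$ to $f(x)$ and a subgradient of norm at most one.

**Theorem 3.** Let $\epsilon\in(0,1/2]$ and $L=\log(n/\epsilon)$. A randomized algorithm that never errs finds an $\epsilon$-minimizer of $f$ with $O(nL)$ bits of memory and $2^{O(\sqrt{L\log n})}$ expected steps. The number of queries is thus at most $n^{O(1/\gamma)}\epsilon^{-\gamma}$ in expectation, for every $\gamma\in(0,1]$.

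*Proof.* It suffices to reach error $4\epsilon$ when $\epsilon$ is a power of two. For $\beta\in[-1,0]$, let $\mathcal K_\beta\subseteq\mathbb R^{n+1}$ be the closed convex hull of two families of points:

- $(g,\ f(x)-g^\top x-\beta)$, where $x\in\mathcal B$, $g\in\partial f(x)$ and $\|g\|\le1$;
- $\frac4\epsilon(w,\ -(1-\epsilon))$, where $w\in\mathcal B$.

This set lies in the ball of radius $8/\epsilon$. Consider a nonzero direction $(\theta,s)$. The maximum of the corresponding linear function over the second family is $\frac4\epsilon(\|\theta\|-(1-\epsilon)s)$. If $\|\theta\|\le s$, the maximum over the first family is $s(f(\theta/s)-\beta)$, and it is attained at $x=\theta/s$. If $\|\theta\|>s$, the first family gives at most $\|\theta\|+3|s|$, and the second family dominates. So one first-order query implements a linear optimization oracle for $\mathcal K_\beta$.

Apply Lemma 6 to $\frac\epsilon8\mathcal K_\beta$ with accuracy $\epsilon^2/8$.

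Suppose it reports $0\in\mathcal K_\beta$. In a direction $(x,1)$ with $\|x\|<1-\epsilon$, the second family gives a negative value, so $f(x)\ge\beta$. Hence $\min_{\mathcal B}f\ge\beta-\epsilon$.

Otherwise we obtain a unit direction $(\theta,s)$ in which the maximum over $\mathcal K_\beta$ is at most $\epsilon$. The second family gives $\|\theta\|\le(1-\epsilon)s+\epsilon^2/4$. This forces $s>1/2$ and $\|\theta\|\le s$. The first family then gives $f(\theta/s)\le\beta+2\epsilon$.

Bisect over $\beta\in[-1,0]$ down to width $\epsilon$, starting with the candidate $x=0$ at the upper end. The final candidate is a $4\epsilon$-minimizer. ∎

## 6 DISCUSSION

Allowing polynomial factors in the dimension, one oracle call per round and the memory of OFW suffice for regret below every fixed power of $T$ on strongly convex losses. In this sense the question of [11] has a positive answer, and smoothness is not needed.

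The result has three limitations. First, the constants in the exponents are large, so the algorithm improves on OFW only when $T$ exceeds a large fixed power of $n$, and we do not propose it for practical use. Second, it is randomized and needs the oracle to repeat its answers. Third, the regret is subpolynomial in $T$ but not polylogarithmic.

The last gap comes from the $\kappa^{O(1)}$ search cost in Lemma 3. The records themselves stay short and cheap to read even when $\kappa$ is polynomial in $T$. It remains open whether they can be found faster, and whether $\mathrm{poly}(n,\log T)$ regret is possible in linear memory.

## References

[1] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

[2] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.

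[3] A. Belloni and R. Freund. Projective re-normalization for improving the behavior of a homogeneous conic linear system. *Mathematical Programming*, 2009.

[4] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.

[5] M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. NeurIPS, 2023.

[6] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.

[7] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.

[8] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing*, 1976.

[9] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.

[10] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 2016.

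[11] D. Garber and B. Kretzu. Revisiting projection-free online learning: the strongly convex case. AISTATS, 2021.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[14] E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.

[15] E. Hazan and E. Minasyan. Faster projection-free online learning. COLT, 2020.

[16] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[17] Y. Liu, H.-A. Nguyen and J. Yang. Numerical linear algebra in linear space. Preprint, 2025.

[18] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.

[19] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

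[20] M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

[21] Y. Wan and L. Zhang. Projection-free online learning over strongly convex sets. AAAI, 2021.

[22] J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

[23] B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

We have $|\det M|\le(n2^b)^n\le2^{2nb}$. Take the first $n$ primes larger than $n$; each is $n^{O(1)}$. For the $i$-th of them, let $m_i$ be its least power exceeding $2^{3b}$. The moduli $m_i$ are pairwise coprime, have $O(b)$ bits, and have product greater than $2|\det M|$.

Modulo $m_i$, compute $\mathrm{tr}\,M^k$ for $k=1,\dots,n$ by repeatedly applying $M$ to each coordinate vector in turn. This takes $n^3$ row requests and stores $O(n)$ residues. Newton's identities recover $\det M$ from these traces. They divide only by $1,\dots,n$, which are invertible modulo $m_i$.

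The Chinese remainder theorem then gives $\det M$ within $O(nb)$ bits. A cofactor is the determinant of $M$ with one row replaced by a coordinate vector. ∎

### A.2 Proof of Lemma 2

Start with $M=I$, and store only the labels of its rows. As long as replacing some row by a member of $\mathcal F$ more than doubles $|\det M|$, make that replacement. Each comparison is made by Lemma 1. Since $|\det M|\le2^{2nb}$, there are at most $2nb$ replacements.

Replacing row $i$ by $w$ multiplies the determinant by $w^\top z_i$, where $z_i$ is the $i$-th column of $M^{-1}$. At termination, therefore, $|w^\top z_i|\le2$ for all $w\in\mathcal F$ and all $i$. ∎

### A.3 Proof of Lemma 4

For $\theta=0$, any oracle answer will do. Otherwise put $\zeta=\frac13\epsilon\kappa^{-3}\|\theta\|_\infty$, which is at least $2^{-O(L)}$. For real $t$ and $v\in\mathcal K$, let
$$\psi_t(v)=(\theta+tc)^\top v-t=(1-c^\top v)\Big(\frac{\theta^\top v}{1-c^\top v}-t\Big).$$
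One oracle call at $\theta+tc$ determines a point $v_t\in\mathcal K$. It also gives a number that is within $4^{-L}\zeta$ of both $\psi_t(v_t)$ and $\max_{\mathcal K}\psi_t$. By admissibility, there are two cases:

- If this number is nonnegative, then $\theta^\top v_t/(1-c^\top v_t)\ge t-\zeta$.
- If it is negative, then $\phi(\theta)\le t+\zeta$.

All values $a^\top\theta$ with $a\in\mathcal A$ lie in a known interval of length $2^{O(L)}$. Bisect this interval down to width $\zeta$, keeping the oracle answer associated with its lower end. Initially any answer serves for that end. The final point $v$ gives $a(\theta)=v/(1-c^\top v)$ with $a(\theta)^\top\theta\ge\phi(\theta)-3\zeta$.

There are $O(L)$ oracle calls. All magnitudes are $2^{O(L)}$ and all denominators $1-c^\top v$ are at least $4^{-L}$. So oracle precision $O(L)$ yields $a(\theta)$ to within $2^{-CL}$, using $O(nL)$ bits. ∎
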